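\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lo}{\lambda_{opt}}
\newcommand{\so}{s_{opt}}
\newcommand{\Hh}{\widehat H}

\title{The convergence of the Generalized Lanczos Trust-Region Method without reorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Lanczos trust-region (GLTR) method solves a large trust-region subproblem by projecting it onto a Krylov subspace. The a-priori bounds of Jia and Wang, and their later refinements, are derived for an orthonormal Lanczos basis, whereas the computed Lanczos vectors may even be linearly dependent. We prove a-priori bounds for the multiplier, the objective value, the solution and the residual norm that allow a complete loss of orthogonality. The rates of exact arithmetic persist down to explicit levels of attainable accuracy, and the factors in front of the rates are smaller than those of Jia and Wang by powers of the condition number. For the multiplier, the solution and the objective value, examples show that the convergence terms of exact arithmetic are optimal up to absolute constants, and that the rounding terms are optimal in the perturbation model up to factors depending only on the iteration number. The attainable accuracy of the multiplier contains a term quadratic in the rounding level, which dominates for ill-conditioned problems and cannot be removed.
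\end{abstract}

\section{Introduction}

We study the trust-region subproblem (TRS)
\begin{equation}\label{P}
\min_{\|s\|\le\Delta} q(s)=g^Ts+\tfrac12 s^TAs,
\end{equation}
with a symmetric $A\in\mathbb R^{n\times n}$, a nonzero $g\in\mathbb R^n$ and a radius $\Delta>0$. Its solutions have a classical characterization.

\begin{theorem}[\cite{MS}]\label{kkt}
A feasible $\so$ solves \eqref{P} if and only if some $\lo\ge0$ satisfies
\[
(A+\lo I)\so=-g,\qquad \lo(\Delta-\|\so\|)=0,\qquad A+\lo I\succeq0 .
\]
\end{theorem}

At iteration $k$, the GLTR method \cite{GLTR} has performed $m=k+1$ Lanczos steps and returns approximations $\lambda_k$ and $s_k$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, and put
\[
a=\alpha_n+\lo,\qquad b=\alpha_1+\lo,\qquad \kappa=\frac ba,\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r_k=(A+\lambda_kI)s_k+g .
\]
We consider the easy case $a>0$. Two lines of earlier work are relevant.

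\begin{itemize}
\item \emph{GLTR in exact arithmetic.} Zhang, Shen and Li \cite{ZSL} bounded the errors of the solution and of the objective value. Jia and Wang \cite{JW} treated the multiplier and the residual as well. Their results are
\begin{equation}\label{old}
q(s_k)-q(\so)\le8b\Delta^2t^{2m},\qquad \|s_k-\so\|\le4\sqrt\kappa\,\Delta t^m,
\end{equation}
a bound for $\|r_k\|$ with leading term $4\sqrt\kappa\,b\Delta t^m$, and, for unspecified large $k$, a bound for $\lo-\lambda_k$ that is at most $20bt^{2m}$. Carmon and Duchi \cite{CD} proved $q(s_k)-q(\so)\le36|q(\so)|e^{-4m/\sqrt\kappa}$, together with sublinear bounds and lower bounds. Gould and Simoncini \cite{GS} estimated the residual. Feng and Wu \cite{FW} sharpened the residual bound of \cite{JW}, removed a spectral separation from the solution bound, and gave non-asymptotic bounds for the multiplier.

\item \emph{The Lanczos process in finite precision.} Paige \cite{P76} determined which relations survive rounding. Greenbaum \cite{Gr} and Paige \cite{P10} interpreted the computed tridiagonal matrix as an exact one for a larger problem. Chen \cite{Chen} recently showed that the larger matrix can be a direct sum of copies of $A$ with a perturbation proportional to the unit roundoff; see also Knyazev \cite{Kn}. Error bounds are known for linear systems and for fixed matrix functions \cite{DGK,ST}.
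\end{itemize}

The bounds in the first group rest on the orthonormality of the Lanczos basis, which the experiments of \cite{JW} enforce by complete reorthogonalization. Without it, $s_k$ need not be feasible, it does not minimize $q$ over a subspace, and $\lambda_k$ may exceed $\lo$. To our knowledge, no a-priori bounds for the four errors are available in this situation.

We supply such bounds. Let $\varepsilon$ bound the local errors of the Lanczos process, as specified in section 3, and put
\begin{equation}\label{eta}
\eta=26m(m+1)\varepsilon,\qquad \zeta=\eta/a .
\end{equation}
For $\zeta\le1/10$, $m\ge3\sqrt\kappa$ and an active constraint, Theorem~\ref{final} gives an absolute constant $K$ such that
\begin{align}
|\lo-\lambda_k|&\le K\Big(\frac{am}{\sqrt\kappa}\,t^{2m}+\sqrt\kappa\,\eta+b\zeta^2\Big),\label{m1}\\
0\le q(\tilde s_k)-q(\so)&\le K\Delta^2\big(a(t^m+\zeta)^2+b(t^m+\zeta)^4\big),\label{m2}\\
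\|s_k-\so\|&\le K\Delta\big(t^m+\sqrt m\,\zeta\big),\label{m3}\\
\|r_k\|&\le K\Delta\big(\sqrt{ab}\,t^m+\sqrt\kappa\,\eta+b\zeta^2\big).\label{m4}
\end{align}
Here $\tilde s_k$ is a feasible vector that costs $O(nm)$ operations and equals $s_k$ in exact arithmetic. These estimates follow from more general ones, which have explicit constants and take the whole spectrum of $A$ into account.

For $\varepsilon=0$ the last term of \eqref{m2} is absent, and \eqref{m2}--\eqref{m4} improve the bounds of \cite{JW} by factors of order $\kappa$, $\sqrt\kappa$ and $\kappa$. The factor $m$ in \eqref{m1} is necessary: section 6 shows that the multiplier bound of \cite{JW} cannot hold uniformly in $n$. Our main contribution, however, is the case $\varepsilon>0$.

We use Chen's construction, but it is not enough to apply known bounds to his perturbed problem. That problem can be in the hard case as soon as $\eta$ is of order $a/\sqrt\kappa$. Moreover, the map back to $\mathbb R^n$ has norm $\sqrt{k+1}$ \cite{Kn} and does not preserve feasibility. We therefore never solve the perturbed TRS. We compare GLTR with conjugate gradients at the unperturbed shift $\lo$, and we return to $\mathbb R^n$ through an exact identity for the energy norm.

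Section 2 collects preliminaries, and section 3 describes the method. Section 4 treats the multiplier and the objective value, and section 5 the solution and the residual. Section 6 contains the examples, and section 7 concludes.

We write $\|\cdot\|$ for the 2-norm, $\|y\|_B=(y^TBy)^{1/2}$ for $B\succ0$, and $e_i$ for the $i$th coordinate vector. Always $m=k+1$.

\section{Preliminaries}

\subsection{A solution to TRS \eqref{P}}
As in \cite{JW}, we assume that $H=A+\lo I\succ0$ and $\|\so\|=\Delta$. Expanding $q$ and using $H\so=-g$ gives
\begin{equation}\label{gap}
q(s)-q(\so)=\tfrac12\|s-\so\|_H^2\qquad\text{whenever }\|s\|=\Delta .
\end{equation}

\subsection{Two polynomial approximation problems}
Let $\Sigma=\bigcup_i[\alpha_i+\lo-\eta,\ \alpha_i+\lo+\eta]$, and define
\[
\phi=\min_{\substack{\deg p\le m\\ p(0)=1}}\ \max_{\theta\in\Sigma}\frac{|\theta p(\theta)|}{a},
\qquad
\psi=\min_{\substack{\deg p\le m+1\\ p(0)=1,\ p'(0)=0}}\ \max_{\theta\in\Sigma}|p(\theta)| .
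\]
These two numbers govern all our bounds.

\begin{lemma}\label{cheb}
If $\zeta\le1/10$ and $m\ge3\sqrt\kappa$, then $\phi\le1/8$, $\psi\le1/2$ and
\[
\phi\le23(t^m+2\zeta),\qquad \phi\psi\le552\Big(\frac m{\sqrt\kappa}t^{2m}+2\zeta\Big).
\]
\end{lemma}

\begin{proof}
Put $\hat a=a-\eta$ and $\hat b=b+\eta$. If $\hat a=\hat b$, then $\phi=\psi=0$. Otherwise let $\hat\kappa=\hat b/\hat a\le11\kappa/9$, and let $\hat t=e^{-\omega}$ be the corresponding value of $t$. Then $m\ge2.7\sqrt{\hat\kappa}$ and $\omega\ge2/\sqrt{\hat\kappa}$.

Let $R_i$ be the Chebyshev polynomial of degree $i$ for $[\hat a,\hat b]$, scaled so that $R_i(0)=1$. It satisfies $|R_i|\le2\hat t^{\,i}$ on $[\hat a,\hat b]$, and $R_i'(0)=-\gamma_i/(\hat a\hat b)^{1/2}$ with $\gamma_i=i\tanh(i\omega)$. Take $j=\lfloor(\sqrt{\hat\kappa}+1)/2\rfloor$ and $l=m+1-j$. Then
\[
j\ge\tfrac13\sqrt{\hat\kappa},\qquad
\hat t^{\,1-j}=\Big(1+\frac2{\sqrt{\hat\kappa}-1}\Big)^{j-1}\le e,\qquad
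\gamma_{m+1}-\gamma_l\ge j\tanh((m+1)\omega)\ge0.99j .
\]
The polynomial $P=(\hat a\hat b)^{1/2}(R_l-R_{m+1})/(\gamma_{m+1}-\gamma_l)$ has $P(0)=0$ and $P'(0)=1$. On $[\hat a,\hat b]$ it satisfies $|P|\le6(e+1)\hat a\hat t^{\,m}/0.99\le23\hat a\hat t^{\,m}$. Using $P(\theta)/\theta$ for $\phi$ and $R_m+\gamma_mP/(\hat a\hat b)^{1/2}$ for $\psi$, we obtain
\[
\phi\le23\hat t^{\,m},\qquad \psi\le\Big(2+\frac{23m}{\sqrt{\hat\kappa}}\Big)\hat t^{\,m}\le\frac{24m}{\sqrt{\hat\kappa}}\,\hat t^{\,m}.
\]
The right-hand sides are at most $23e^{-5.4}<1/8$ and $24\cdot2.7e^{-5.4}<1/2$.

It remains to replace $\hat t$ by $t$. As a function of $\ln\kappa$, the rate $t=\tanh(\frac14\ln\kappa)$ has derivative $(1-t^2)/4\le1/\sqrt\kappa$, and $\ln\hat\kappa-\ln\kappa\le3\zeta$. The derivative of $t^m$ is at most $mt^{m-1}(1-t)/2\le1/2$. At $\kappa'\in[\kappa,\hat\kappa]$, with $y=m/\sqrt{\kappa'}$, the derivative of $t^{2m}$ is at most $2ye^{-2y}$. Its product with $m/\sqrt\kappa\le1.2y$ is at most $1/2$. The mean value theorem gives both claims.
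\end{proof}

\subsection{Gauss quadrature}
Suppose that $m$ exact Lanczos steps on $B\succ0$ with starting vector $y$ produce the tridiagonal matrix $J$. If $f^{(2m)}\ge0$ on $(0,\infty)$, then \cite[Chapters 6 and 7]{GM}
\begin{equation}\label{gauss}
\|y\|^2e_1^Tf(J)e_1\le y^Tf(B)y .
\end{equation}
We use this for the completely monotone functions $(\theta+\mu)^{-2}$ and $\theta^{-1}(\theta+\mu)^{-2}$, where $\mu\ge0$.

\section{The GLTR method without reorthogonalization}

Let $Q=(q_0,\dots,q_k)$, and let $T$ be symmetric tridiagonal of order $m$ with off-diagonal entries $\beta_1,\dots,\beta_k>0$. We assume only that
\begin{equation}\label{model}
\begin{gathered}
AQ=QT+\beta_mq_me_m^T+F,\qquad g=\beta_0q_0,\qquad \beta_0=\|g\|,\qquad \beta_m\ge0,\\
\|q_j\|=1\quad(0\le j\le m),\qquad \|Fe_j\|\le\varepsilon,\quad \beta_j|q_{j-1}^Tq_j|\le\varepsilon\quad(1\le j\le m).
\end{gathered}
\end{equation}
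Nothing is required of $q_i^Tq_j$ for $|i-j|>1$, and $m$ may exceed $n$.

By \cite{P76}, the standard floating-point implementation satisfies \eqref{model} once its vectors are normalized exactly. To first order in the unit roundoff $\mathbf u$, one can take $\varepsilon=O\big((n\|A\|+\nu\|\,|A|\,\|)\mathbf u\big)$, where $\nu$ is the largest number of nonzeros in a row of $A$. The model also covers products $Aq_j$ that carry errors of norm at most $\varepsilon$, as with finite differences of gradients. For $\varepsilon=0$ it is the exact process. Operations outside the Lanczos process are regarded as exact.

GLTR minimizes $\beta_0e_1^Th+\frac12h^TTh$ over $\|h\|\le\Delta$. We denote the minimizer by $h$ and its multiplier by $\lambda_k$, so that
\begin{equation}\label{red}
(T+\lambda_kI)h=-\beta_0e_1,\qquad T+\lambda_kI\succ0,\qquad s_k=Qh .
\end{equation}
The matrix is definite because, by the first equation, a null vector would be orthogonal to $e_1$, and no eigenvector of an unreduced tridiagonal matrix is.

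Let $U$ be the strictly upper triangular part of $Q^TQ$. Following Paige \cite{P10}, put
\[
C=I+U,\qquad S=UC^{-1}=I-C^{-1},\qquad Y=QC^{-1}.
\]
From $C^TC=U^TU+Q^TQ$ we get $S^TS+Y^TY=I$. Hence $\|S\|,\|Y\|\le1$ and $\|C^{-1}\|\le2$. Also $S^m=0$, $Se_1=0$ and $e_m^TS=0$.

Since $g^TQ=\beta_0e_1^TC$, we have $g^TYh=\beta_0e_1^Th=-h^T(T+\lambda_kI)h<0$. So $Yh\ne0$, and we can define the feasible vector
\[
\tilde s_k=\Delta\,Yh/\|Yh\| .
\]
The matrix $U$ is not needed to compute it. Starting from $s=0$, the updates $s\leftarrow s+(e_{j+1}^Th-q_j^Ts)q_j$ for $j=k,\dots,0$ carry out the back substitution with $C$ and end with $s=Yh$. This recurrence is known from modified Gram--Schmidt \cite{BP}.

The next lemma is Chen's backward error theorem \cite[Theorem 5.7]{Chen}, with his matrix $V$. We include a proof because we need explicit constants under \eqref{model}, and also the matrix $G$.

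\begin{lemma}\label{lift}
Let $V$ be the matrix with block rows $Y,YS,\dots,YS^m$. Then $V^TV=I$, and $Ve_1$ has the blocks $q_0,0,\dots,0$. There are a unit vector $\hat q$ with $V^T\hat q=0$ and a symmetric $E$ with $\|E\|\le\eta$ such that
\begin{equation}\label{exact}
(I_{m+1}\otimes A+E)V=VT+\beta_m\hat qe_m^T .
\end{equation}
Moreover, the symmetric matrix $G=Q^TAQ-T-TU-U^TT$ satisfies $\|G\|\le(m+2)\varepsilon\le\eta/17$.
\end{lemma}

\begin{proof}
The sum $V^TV=\sum_j(S^j)^T(I-S^TS)S^j$ telescopes to $I$. The form of $Ve_1$ follows from $Se_1=0$.

Put $c=Q^Tq_m$ and $N=UT-TU+\beta_mce_m^T$. The matrix $N$ is upper triangular, its diagonal entries have modulus at most $2\varepsilon$, and \eqref{model} gives $G=N+Q^TF$. As $G$ is symmetric, its off-diagonal entries are bounded by $\varepsilon$ and its diagonal entries by $3\varepsilon$. Thus $\|G\|\le(m+2)\varepsilon$. Since $\|Q\|\le\sqrt m$ and $\|F\|\le\sqrt m\,\varepsilon$, we also have $\|N\|\le2(m+1)\varepsilon$.

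Let $p=C^{-1}c$. From $TC-CT=\beta_mce_m^T-N$ and $e_m^TC^{-1}=e_m^T$ we obtain
\begin{align*}
TS-ST&=\beta_mpe_m^T+F_1,& F_1&=-C^{-1}NC^{-1},\\
AY-YT&=\beta_m(q_m-Qp)e_m^T+F_2,& F_2&=(F+YN)C^{-1},
\end{align*}
where $\|F_1\|\le8(m+1)\varepsilon$ and $\|F_2\|\le5(m+1)\varepsilon$. Let $\hat q$ have the blocks $q_m-Qp,Yp,YSp,\dots,YS^{m-1}p$. Then
\[
\|\hat q\|^2=\|q_m-Qp\|^2+\|p\|^2=1+2p^T(Cp-c)=1,\qquad
V^T\hat q=Y^T(q_m-Qp)+S^Tp=C^{-T}(c-Cp)=0 .
\]
Using $e_m^TS=0$, we find $(I\otimes A)V-VT=\beta_m\hat qe_m^T+\widehat F$, where block $j$ of $\widehat F$ is
\[
F_2S^j+\sum_{i=0}^{j-1}YS^{j-1-i}F_1S^i,\qquad j=0,\dots,m .
\]
For fixed $i$, the blocks $YS^{j-1-i}$ with $j>i$ form a submatrix of $V$. Hence $\|\widehat F\|\le\sqrt m\|F_2\|+m\|F_1\|\le\eta/2$. Finally, $V^T\widehat F=V^T(I\otimes A)V-T$ is symmetric. So $E=-\widehat FV^T-V\widehat F^T(I-VV^T)$ is symmetric, with $EV=-\widehat F$ and $\|E\|\le\eta$.
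\end{proof}

\section{A-priori bounds for $\lo-\lambda_k$ and $q(\tilde s_k)-q(\so)$}

In this section and the next we assume \eqref{model}, $a>0$ and
\begin{equation}\label{ass}
\|\so\|=\|h\|=\Delta,\qquad \zeta\le\tfrac1{10},\qquad \phi\le\tfrac18,\qquad \psi\le\tfrac12 .
\end{equation}
We write $\rho=\phi+\zeta$ and $\delta=\lo-\lambda_k$. Dividing $g$ by $\Delta$ changes neither $Q$, $T$ nor the multipliers. We therefore take $\Delta=1$ in all lemmas and proofs of these two sections.

Define
\[
\Hh=I\otimes H+E,\qquad J=T+\lo I=V^T\Hh V,\qquad \hat g=\beta_0Ve_1 .
\]
The eigenvalues of $\Hh$ lie in $\Sigma\subset[0.9a,1.1b]$, and those of $J$ lie in $[0.9a,1.1b]$. By \eqref{exact}, $J$ is the exact Lanczos matrix of $\Hh$ and $\hat g$, and the range $\mathcal V$ of $V$ is spanned by $\hat g,\Hh\hat g,\dots,\Hh^k\hat g$.

Let $\hat s$ have the blocks $\so,0,\dots,0$, and put
\[
w=-\Hh^{-1}\hat g,\qquad x=-\beta_0J^{-1}e_1,\qquad z=h-x,\qquad M=w^T\Hh^{-1}w .
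\]
Then $Vx$ is the conjugate gradient approximation of $w$. That is, $Vx=\Pi w$, where $\Pi=VJ^{-1}V^T\Hh$ is the $\Hh$-orthogonal projector onto $\mathcal V$. Since $\hat s-w=\Hh^{-1}E\hat s$,
\begin{equation}\label{sw}
\|\hat s-w\|\le\frac{\zeta}{0.9}\le\frac19,\qquad \|\hat s-w\|_{\Hh}\le1.06\sqrt a\,\zeta,\qquad \frac1{1.2\sqrt b}\le\sqrt M\le\frac{1.2}{\sqrt a}.
\end{equation}
The last pair of inequalities uses $8/9\le\|w\|\le10/9$.

We begin with the amount by which $x$ falls short of the boundary.

\begin{lemma}\label{cg}
We have $\|w-Vx\|_{\Hh}\le a\phi\sqrt M\le1.2\sqrt a\,\phi$ and $x^TJ^{-1}x\ge M/2$. Furthermore, $D=1-\|x\|^2$ satisfies $D\le D_0+D_1+D_2$, where
\[
D_0=2a\phi\psi M,\qquad D_1=2.2\,\zeta\sqrt{aM},\qquad D_2=1.25\,\zeta^2 .
\]
\end{lemma}

\begin{proof}
Put $v=w-Vx$. If $p$ is optimal for $\phi$, then $w-p(\Hh)w\in\mathcal V$. Therefore
\[
\|v\|_{\Hh}\le\|p(\Hh)w\|_{\Hh}=\|\Hh p(\Hh)\Hh^{-1/2}w\|\le a\phi\sqrt M .
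\]
If $p$ is optimal for $\psi$, then $\theta^2$ divides $1-p(\theta)$, so $(I-p(\Hh))\Hh^{-1}w\in\mathcal V$. As $\|\Hh^{-1}w\|_{\Hh}=\sqrt M$, this gives
\begin{equation}\label{dual}
\|(I-\Pi)\Hh^{-1}w\|_{\Hh}\le\psi\sqrt M .
\end{equation}
Since $\Pi\Hh^{-1}Vx=VJ^{-1}x$, it follows that
\[
(x^TJ^{-1}x)^{1/2}=\|\Pi\Hh^{-1}(w-v)\|_{\Hh}\ge\Big(\sqrt{1-\psi^2}-\frac{\phi}{0.9}\Big)\sqrt M\ge0.72\sqrt M .
\]
The vector $v$ is $\Hh$-orthogonal to $\mathcal V$, so \eqref{dual} also yields
\[
\|w\|^2-\|x\|^2\le2w^Tv=2\big((I-\Pi)\Hh^{-1}w\big)^T\Hh v\le D_0 .
\]
Finally, by \eqref{sw},
\[
1-\|w\|^2=2w^T(\hat s-w)+\|\hat s-w\|^2\le2\sqrt M\,\|\hat s-w\|_{\Hh}+\|\hat s-w\|^2\le D_1+D_2 .\qedhere
\]
\end{proof}

The next lemma passes from $x$ to $h$. Its second case does not occur in exact arithmetic.

\begin{lemma}\label{two}
If $\delta\ge0$, then $\delta\le D/M$, $\|z\|^2\le D$ and $\|z\|_J\le D/\sqrt M$. If $\delta<0$, then $\|z\|_J\le1.06\sqrt a\,\zeta$ and $-\delta\le1.2\sqrt\kappa\,\eta$.
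\end{lemma}

\begin{proof}
By \eqref{red}, $J-\delta I\succ0$ and $(J-\delta I)h=Jx$. Hence
\[
Jz=\delta h,\qquad z=\delta(J-\delta I)^{-1}x .
\]
Let $\delta\ge0$. Then $x^Tz\ge\delta x^TJ^{-1}x\ge\delta M/2$. The identity $D=2x^Tz+\|z\|^2$ now gives $\delta M\le D$ and $\|z\|^2\le D$. It also gives $h^Tz=x^Tz+\|z\|^2\le D$, so $\|z\|_J^2=\delta h^Tz\le D^2/M$.

Let $\mu=-\delta>0$, and put $w_\mu=-(\Hh+\mu I)^{-1}\hat g$. Then $\Hh(w_\mu-w)=-\mu w_\mu$. By \eqref{gauss},
\[
\|w_\mu\|\ge\|h\|=1,\qquad \|w_\mu-w\|_{\Hh}^2=\mu^2w_\mu^T\Hh^{-1}w_\mu\ge\mu^2h^TJ^{-1}h=\|z\|_J^2 .
\]
The first inequality and $\|\hat s\|=1$ imply
\[
(w_\mu-\hat s)^T\Hh(w_\mu-w)=-\mu(\|w_\mu\|^2-\hat s^Tw_\mu)\le0 .
\]
Thus $\|w_\mu-w\|_{\Hh}^2\le(\hat s-w)^T\Hh(w_\mu-w)$. By the Cauchy--Schwarz inequality and \eqref{sw}, we conclude that $\|z\|_J\le1.06\sqrt a\,\zeta$. Finally, $\mu=\|Jz\|\le\sqrt{1.1b}\,\|z\|_J$, and $\sqrt{ab}\,\zeta=\sqrt\kappa\,\eta$.
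\end{proof}

\begin{theorem}\label{mult}
Under \eqref{ass},
\[
-1.2\sqrt\kappa\,\eta\le\lo-\lambda_k\le2a\phi\psi+3\sqrt\kappa\,\eta+2b\zeta^2 .
\]
The left inequality needs no assumption on $\phi$ and $\psi$.
\end{theorem}

\begin{proof}
For $\delta\ge0$, insert the bounds of Lemma~\ref{cg} and $1/M\le1.44b$ into $\delta\le D/M$. For $\delta<0$, use Lemma~\ref{two}, whose second case does not involve $\phi$ or $\psi$.
\end{proof}

To estimate the vectors, we record which of the three parts of $D$ is responsible for $z$.

\begin{lemma}\label{vec}
We have
\begin{equation}\label{zJ}
\|z\|_J\le1.2\sqrt a\,\phi+2.2\sqrt a\,\zeta+1.5\sqrt b\,\zeta^2,
\end{equation}
and at least one of the following statements holds:
\[
\text{\rm(i)}\quad \|z\|\le7\zeta;\qquad\qquad \text{\rm(ii)}\quad 0\le\delta\le3a\phi\ \text{ and }\ \|z\|_J\le3.6\sqrt a\,\phi .
\]
Consequently,
\begin{equation}\label{lifted}
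\|Vx-\hat s\|_{\Hh}\le1.2\sqrt a\,\rho,\qquad \|Vh-\hat s\|_{\Hh}\le3.4\sqrt a\,\rho+1.5\sqrt b\,\zeta^2,\qquad \|Vh-\hat s\|\le9\rho,
\end{equation}
and in case {\rm(ii)} also $\|Vh-\hat s\|_{\Hh}\le4.8\sqrt a\,\rho$.
\end{lemma}

\begin{proof}
If $\delta<0$, Lemma~\ref{two} gives \eqref{zJ} and (i). Let $\delta\ge0$. By \eqref{sw} and $\psi\le1/2$, the three terms of \eqref{zJ} bound $D_0/\sqrt M$, $D_1/\sqrt M$ and $D_2/\sqrt M$, respectively. This proves \eqref{zJ}.

Now $D\le3\max_iD_i$. If $D_0$ is the largest, Lemma~\ref{two} gives (ii). If $D_1$ is the largest, then $\|z\|\le\|z\|_J/\sqrt{0.9a}\le6.6\zeta/\sqrt{0.9}\le7\zeta$. If $D_2$ is the largest, then $\|z\|\le\sqrt D\le2\zeta$.

The first bound in \eqref{lifted} follows from \eqref{sw} and Lemma~\ref{cg}. The remaining ones follow from $Vh=Vx+Vz$ and $\Hh\succeq0.9aI$; for the Euclidean norm we treat (i) and (ii) separately.
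\end{proof}

For any $h'\in\mathbb R^m$ and $u=Sh'$, the vector $Vh'-\hat s$ consists of the block $Yh'-\so$ followed by the first $m$ blocks of $Vu$. The last block of $Vu$ is zero, and $I\otimes H\preceq\frac{10}9\Hh$. Therefore
\begin{equation}\label{split}
\|u\|\le\|Vh'-\hat s\|,\qquad \|Yh'-\so\|_H^2+\|Vu\|_{I\otimes H}^2\le\tfrac{10}9\|Vh'-\hat s\|_{\Hh}^2 .
\end{equation}

\begin{theorem}\label{obj}
Under \eqref{ass},
\[
0\le q(\tilde s_k)-q(\so)\le\tfrac12\Delta^2\big(4\sqrt a\,\rho+83\sqrt b\,\rho^2\big)^2 .
\]
If $\varepsilon=0$, then $\tilde s_k=s_k$ and the right-hand side can be replaced by $6a\Delta^2\phi^2$.
\end{theorem}

\begin{proof}
By \eqref{split} and \eqref{lifted},
\[
\|Yh-\so\|_H\le4\sqrt a\,\rho+2\sqrt b\,\zeta^2,\qquad
0\le1-\|Yh\|\le1-\|Yh\|^2=\|Sh\|^2\le81\rho^2 .
\]
Write $\tilde s_k-\so=(Yh-\so)+(1-\|Yh\|)\tilde s_k$, note that $\|\tilde s_k\|_H\le\sqrt b$, and apply \eqref{gap}. If $\varepsilon=0$, then $S=0$ and $E=0$, so \eqref{gap} and \eqref{lifted} give the bound $\frac12\cdot3.4^2a\phi^2$.
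\end{proof}

\section{A-priori bounds for $\|s_k-\so\|$ and $\|(A+\lambda_kI)s_k+g\|$}

We turn to the standard iterate $s_k=Qh$. Since $Qh$ is the sum of the blocks of $Vh$, the bound $\|s_k-\so\|\le9\sqrt m\,\rho$ is immediate from \eqref{lifted}. The following identity removes the factor $\sqrt m$ from the convergence term. It is in the spirit of Strako\v s and Tich\'y \cite{ST}, who showed that the energy-norm identity of conjugate gradients needs only local orthogonality.

\begin{lemma}\label{energy}
Let $(J-\delta'I)h'=-\beta_0e_1$ for some $\delta'\in\mathbb R$, and put $u=Sh'$. Then
\[
\|Qh'-\so\|_H^2=\|Yh'-\so\|_H^2+u^TJu+\delta'(\|Qh'\|^2-\|h'\|^2)+u^TG(2h'-u).
\]
\end{lemma}

\begin{proof}
Put $y=C^{-1}h'=h'-u$, so that $Uy=u$ and $Qy=Yh'$. By the definition of $G$,
\[
Q^THQ=J+JU+U^TJ+G=C^TJC-U^TJU+G .
\]
Using the first form for $h'$, the second for $y$, and $g^TQ=\beta_0e_1^TC$, we get
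\begin{align*}
\|Qh'-\so\|_H^2&=h'^TJh'+2h'^TJUh'+h'^TGh'+2\beta_0e_1^T(h'+Uh')+\|\so\|_H^2,\\
\|Qy-\so\|_H^2&=h'^TJh'-u^TJu+y^TGy+2\beta_0e_1^Th'+\|\so\|_H^2 .
\end{align*}
Subtract, and use $2(Jh'+\beta_0e_1)^TUh'=2\delta'h'^TUh'=\delta'(\|Qh'\|^2-\|h'\|^2)$.
\end{proof}

\begin{theorem}\label{sol}
Under \eqref{ass}, $\|s_k-\so\|\le14\Delta(\phi+\sqrt m\,\zeta)$.
\end{theorem}

\begin{proof}
Let $(h',\delta')$ be $(x,0)$ or $(h,\delta)$, and put $d=\|Vh'-\hat s\|_{\Hh}$. By \eqref{gauss}, $\|x\|\le\|w\|$, so $\|h'\|\le10/9$ in both cases.

We have $u^TJu=\|Vu\|_{\Hh}^2\le1.1\|Vu\|_{I\otimes H}^2$. By \eqref{split}, the first two terms in Lemma~\ref{energy} therefore sum to at most $\frac{11}9d^2$. The last term is at most
\[
\frac d{\sqrt{0.9a}}\cdot\frac\eta{17}\cdot\frac{10}3\le0.21\sqrt a\,\zeta d .
\]
Hence
\begin{equation}\label{raw}
a\|Qh'-\so\|^2\le(1.11d+0.1\sqrt a\,\zeta)^2+\delta'(\|Qh'\|^2-\|h'\|^2).
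\end{equation}

In case (i) of Lemma~\ref{vec}, take $h'=x$. Then \eqref{raw} and \eqref{lifted} give $\|Qx-\so\|\le1.5\rho$, while $\|Qz\|\le7\sqrt m\,\zeta$. The claim follows from $s_k=Qx+Qz$.

In case (ii), take $h'=h$ and put $\chi=\|s_k-\so\|$. Here $d\le4.8\sqrt a\,\rho$, $0\le\delta\le3a\phi$ and $\|s_k\|^2-1\le2\chi+\chi^2$. So \eqref{raw} gives $\chi^2\le30\rho^2+6\rho\chi+\frac38\chi^2$, which forces $\chi\le14\rho$.
\end{proof}

Since $\sin\angle(s_k,\so)\le\|s_k-\so\|/\Delta$, the theorem also bounds the angle studied in \cite{JW}.

\begin{theorem}\label{res}
Under \eqref{ass},
\[
\|r_k\|\le\Delta\big(3\sqrt{ab}\,\phi+3\sqrt\kappa\,\eta+2b\zeta^2\big).
\]
If in addition $m(\lo-\lambda_k)\le a/3$, then $\|r_k\|\le\Delta(3\sqrt{ab}\,\phi+\sqrt m\,\varepsilon)$.
\end{theorem}

\begin{proof}
By \eqref{model} and \eqref{red}, $r_k=\beta_mq_me_m^Th+Fh$. Hence $\|r_k\|\le\beta_m|e_m^Th|+\sqrt m\,\varepsilon$. As $\Hh w\in\mathcal V$, relation \eqref{exact} shows that every $h'$ satisfies
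\[
\beta_m|e_m^Th'|=\|(I-VV^T)\Hh(Vh'-w)\|\le1.05\sqrt b\,\|Vh'-w\|_{\Hh}.
\]
For $h'=h$, Lemma~\ref{cg}, \eqref{zJ} and $\sqrt m\,\varepsilon\le\eta/52$ give the first bound.

For $h'=x$ we get $\beta_m|e_m^Tx|\le1.26\sqrt{ab}\,\phi$. By Cramer's rule, $|e_m^Th|=|e_m^Tx|\det J/\det(J-\delta I)$. The ratio of determinants is at most $1$ if $\delta\le0$. It is at most $(1-\delta/(0.9a))^{-m}\le2$ if $0<m\delta\le a/3$. This gives the second bound.
\end{proof}

We can now state the bounds in terms of $\kappa$.

\begin{theorem}\label{final}
Assume \eqref{model}, $a>0$, $\|\so\|=\|h\|=\Delta$, $\eta\le a/10$ and $k+1\ge3\sqrt\kappa$. Then \eqref{m1}--\eqref{m4} hold with an absolute constant $K$. If $\varepsilon=0$, the term containing $b$ in \eqref{m2} can be dropped.
\end{theorem}

\begin{proof}
Lemma~\ref{cheb} verifies \eqref{ass}. Insert its bounds for $\phi$ and $\phi\psi$ into Theorems~\ref{mult}, \ref{obj}, \ref{sol} and \ref{res}, and use $a\zeta\le\sqrt{ab}\,\zeta=\sqrt\kappa\,\eta$.
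\end{proof}

\begin{remark}
The bounds in terms of $\phi$ and $\psi$ can apply long before $m=3\sqrt\kappa$. Suppose that $\alpha_n$ is isolated, as may happen near the hard case. Let $R$ be the Chebyshev polynomial of degree $k$ for $[\alpha_{n-1}+\lo-\eta,\,b+\eta]$ with $R(0)=1$, and let $t_2$ be the rate of this interval. The polynomials $p(\theta)=(1-\theta/a)R(\theta)$ and $(1-p'(0)\theta)p(\theta)$ give, for $\zeta\le1/10$,
\[
\phi\le1.1\zeta+2.5\kappa^2t_2^k,\qquad \psi\le1.2(m+1)(1.1\zeta+2.5\kappa^2t_2^k).
\]
Thus, as long as $m\zeta$ is small, the second smallest eigenvalue determines the rate even without reorthogonalization.
\end{remark}

\section{Examples}

Both examples are analytic. We prescribe $H$ and $\so$, and set $A=H-2bI$, $g=-H\so$ and $\Delta=\|\so\|$. By Theorem~\ref{kkt}, $\lo=2b$. The matrices $T$ below are negative definite, so $\|h\|=\Delta$.

\medskip\noindent\textbf{Example 1 (the convergence terms).}
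Let $\varepsilon=0$, $a<b$, $m\ge3\sqrt\kappa$ and $l\ge2m$. Put $\beta=(b-a)/4$. Let $L$ be tridiagonal of order $l$, with off-diagonal entries $-\beta$ and diagonal entries $(a+b)/2=\beta(t+1/t)$, except that the last diagonal entry is $\beta/t$. By Gershgorin's theorem its spectrum lies in $[a,b]$. Take
\[
H=\operatorname{diag}(L,a,b),\qquad \so=(t,t^2,\dots,t^l,0,0)^T .
\]
Then $g=-\beta e_1$ and $\Delta^2\le t^2/(1-t^2)$. The Krylov subspace is spanned by $e_1,\dots,e_m$, so
\[
\|s_k-\so\|^2\ge t^{2m}\sum_{j=1}^mt^{2j}\ge\tfrac12\Delta^2t^{2m},\qquad q(s_k)-q(\so)\ge\tfrac14a\Delta^2t^{2m}.
\]

Up to signs, the entries of $x=-\beta_0J^{-1}e_1$ are
\[
x_j=t^j-t^{2m+2}\,\frac{t^{-j}-t^j}{1-t^{2m+2}}\in[0,t^j],\qquad 1\le j\le m,
\]
since these solve the three-term recurrence with $x_0=1$ and $x_{m+1}=0$. Hence
\[
\Delta^2-\|x\|^2\ge\sum_{j=1}^mt^j(t^j-x_j)+t^{2m}\sum_{j=1}^mt^{2j}\ge mt^{2m+2}.
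\]
In particular $\delta>0$. From $x=h-\delta J^{-1}h$ we get $\|x\|\ge(1-\delta/a)\Delta$. Together with $1-t^2\ge1/\sqrt\kappa$, this yields
\begin{equation}\label{low}
\lo-\lambda_k\ge a\,\frac{\Delta^2-\|x\|^2}{2\Delta^2}\ge\frac{am}{2\sqrt\kappa}\,t^{2m}.
\end{equation}

So, for $\varepsilon=0$ and $m\ge3\sqrt\kappa$, no bounds in terms of $a,b,\Delta,k$ can improve our estimates of the multiplier, the objective value and the solution by more than an absolute constant.

The right-hand side of \eqref{low} exceeds $20bt^{2m}$ for all $m$ with $40\kappa^{3/2}<m\le l/2$, and $l$ is arbitrary. Hence the bound for $\lo-\lambda_k$ at the end of section 4 of \cite{JW} does not hold beyond any threshold for $k$ that depends only on $a$ and $b$.

\medskip\noindent\textbf{Example 2 (the rounding terms).}
Let $\kappa\ge4$, $0<\varepsilon\le a$, $k\ge1$ and $n\ge k+3$. For $\varepsilon/(2a)\le\tau\le1/2$ take
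\[
H=\operatorname{diag}(a,b,\dots,b),\qquad \so=\tau e_1+\sqrt{1-\tau^2}\,e_2,\qquad \tau'=\tau-\frac{\varepsilon}{2a}.
\]
Then $\Delta=1$ and $\beta_0^2=a^2\tau^2+b^2(1-\tau^2)$. Form $A'$ from $A$ by rotating the eigenvectors $e_1,e_2$ until the component of $g$ along the first has modulus $a\tau'$. The angle is
\[
\arcsin\frac{a\tau}{\beta_0}-\arcsin\frac{a\tau'}{\beta_0}\le\frac{\varepsilon}{2b\sqrt{1-\tau^2}},
\]
so $\|A'-A\|\le\varepsilon/\sqrt3$.

Run the exact Lanczos process on $A'$ and $g$. It terminates after one step if $\tau'=0$, and after two steps otherwise. Continue with the vectors $e_3,e_4,\dots$, diagonal entries $-b$ and off-diagonal entries $\gamma>0$. For small $\gamma$ this run satisfies \eqref{model} for $A$, and $\tilde s_k=s_k$. As $\gamma\to0$, the pair $(\lambda_k,s_k)$ tends to the solution of the terminated problem. The final bounds in (a) and (b) are strict in this limit, so they hold for small $\gamma$.

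(a) Let $\tau=\varepsilon/(2a)$. In the limit, $s_k=-g/\beta_0$ and
\[
\delta=b-\beta_0=\frac{(b^2-a^2)\tau^2}{b+\beta_0}\ge\frac{15}{32}b\tau^2 .
\]
The first two entries of $s_k-\so$ have moduli $\tau(1-a/\beta_0)>\tau/2$ and $\sqrt{1-\tau^2}\,\delta/\beta_0>\tau^2/3$. With \eqref{gap} we obtain
\[
\lo-\lambda_k\ge\frac{b\varepsilon^2}{12a^2},\qquad \|s_k-\so\|\ge\frac\varepsilon{4a},\qquad
q(s_k)-q(\so)\ge\frac{\varepsilon^2}{32a}+\frac{b\varepsilon^4}{288a^4}.
\]

(b) Let $\varepsilon\le a/\sqrt\kappa$ and $\tau=1/\sqrt\kappa$, so that $\tau'\ge\tau/2$. In the limit, $\delta<a$ solves
\[
\frac{\tau'^2}{(1-\delta/a)^2}+\frac X{(1-\delta/b)^2}=1,\qquad X=\frac{\beta_0^2-a^2\tau'^2}{b^2}\le1 .
\]
Here $1-\tau'^2-X=(\tau^2-\tau'^2)(1-\kappa^{-2})\ge0.7\tau\varepsilon/a$, so $\delta>0$. If $\delta\le a/2$, the inequality $(1-y)^{-2}\le1+6y$ on $[0,1/2]$ gives $0.7\tau\varepsilon/a\le6\delta(\tau^2/a+1/b)=12\delta/b$. Otherwise $\delta>a/2\ge\sqrt\kappa\,\varepsilon/2$. In both cases
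\[
\lo-\lambda_k\ge\sqrt\kappa\,\varepsilon/20 .
\]
For $\varepsilon>a/\sqrt\kappa$ we have $b\varepsilon^2/a^2>\sqrt\kappa\,\varepsilon$, so (a) covers that range.

For this $H$ and $k\ge7$, the polynomial $(1-\theta^2/a^2)(1-\theta^2/b^2)^3$ shows that $\phi,\psi=O(\zeta)$ with absolute constants. So \eqref{ass} holds once $\zeta$ is below an absolute constant. The upper bounds of Theorems~\ref{mult}, \ref{obj} and \ref{sol} are then attained, for every $\kappa\ge4$, up to factors depending only on $k$. In particular, the attainable accuracy of the multiplier changes from linear to quadratic in $\varepsilon$ at $\varepsilon\approx a/\sqrt\kappa$.

\section{Conclusion}

GLTR needs no reorthogonalization to converge at the rates predicted in exact arithmetic. The multiplier, the standard iterate and its residual obey \eqref{m1}, \eqref{m3} and \eqref{m4}. One additional sweep through the Lanczos vectors gives a feasible point whose objective error is of second order, both in $t^{k+1}$ and in the rounding level.

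The results have limits. We do not claim that the residual bound, or the dependence of the rounding terms on $k$, is optimal. The lower bounds of Example 2 concern the model \eqref{model}. They can be realized by inexact matrix-vector products, but we have not shown that a particular floating-point arithmetic attains them. The hard case and the rounding errors made outside the Lanczos process are not treated.

\begin{thebibliography}{99}
\bibitem{BP} \AA. Bj\"orck and C. C. Paige, \emph{Loss and recapture of orthogonality in the modified Gram--Schmidt algorithm}, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 176--190.
\bibitem{CD} Y. Carmon and J. C. Duchi, \emph{Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems}, arXiv:1806.09222, 2018.
\bibitem{Chen} T. Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.
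\bibitem{DGK} V. Druskin, A. Greenbaum, and L. Knizhnerman, \emph{Using nonorthogonal Lanczos vectors in the computation of matrix functions}, SIAM J. Sci. Comput., 19 (1998), pp. 38--54.
\bibitem{FW} B. Feng and G. Wu, \emph{On convergence of the generalized Lanczos trust-region method for trust-region subproblems}, arXiv:2207.12674, 2022.
\bibitem{GM} G. H. Golub and G. Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press, 2010.
\bibitem{GLTR} N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint, \emph{Solving the trust-region subproblem using the Lanczos method}, SIAM J. Optim., 9 (1999), pp. 504--525.
\bibitem{GS} N. I. M. Gould and V. Simoncini, \emph{Error estimates for iterative algorithms for minimizing regularized quadratic subproblems}, Optim. Methods Softw., 35 (2020), pp. 304--328.
\bibitem{Gr} A. Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp. 7--63.
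\bibitem{JW} Z. Jia and F. Wang, \emph{The convergence of the generalized Lanczos trust-region method for the trust-region subproblem}, arXiv:1908.02094, August 2019; journal version in SIAM J. Optim., 31 (2021), pp. 887--914. Our comparisons refer to the 2019 version.
\bibitem{Kn} A. V. Knyazev, \emph{Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters}, arXiv:2612.49607.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen, \emph{Computing a trust region step}, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553--572.
\bibitem{P76} C. C. Paige, \emph{Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix}, J. Inst. Math. Appl., 18 (1976), pp. 341--349.
\bibitem{P10} C. C. Paige, \emph{An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process}, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2347--2359.
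\bibitem{ST} Z. Strako\v s and P. Tich\'y, \emph{On error estimation in the conjugate gradient method and why it works in finite precision computations}, Electron. Trans. Numer. Anal., 13 (2002), pp. 56--80.
\bibitem{ZSL} L.-H. Zhang, C. Shen, and R.-C. Li, \emph{On the generalized Lanczos trust-region method}, SIAM J. Optim., 27 (2017), pp. 2110--2142.
\end{thebibliography}

\end{document}
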